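\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Universality of Tessellated Kernels with\\ Singular Parameters is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tessellated kernels are piecewise polynomial kernels which depend linearly on a positive semidefinite matrix, $P$. They are known to be universal when $P$ is positive definite. However, the matrix selected by kernel learning is singular unless the learned predictor is constant. In this paper, we ask how far the guarantee of universality can be extended to singular matrices. When the monomial basis has degree at most one, we give an exact criterion which can be checked in polynomial time. In general, we show that no algorithmic criterion exists. For any fixed number $n\ge2$ of features, with the degree as part of the input, universality is $\Pi^0_2$-complete, and hence strictly harder than the halting problem, even for rational $P$ of rank one. It is also undecidable at degree three, for a fixed but large number of features and unrestricted rank. Finally, we consider universal kernels with rank-one parameter on three features. We show that the number of support vectors they need to approximate the linear function $x_3$ to a fixed uniform error below $1/2$ is not bounded by any computable function of the bit size of $P$.
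\end{abstract}

\noindent\textbf{Keywords:} kernel functions, universal kernels, kernel learning, undecidability, lower bounds

\section{Introduction}

A kernel is universal if its expansions approximate every continuous function. This property underlies the consistency of Support Vector Machines (SVMs), and for the classical families of kernels there are simple tests for it. For dot product kernels one inspects the Taylor coefficients, and for translation invariant kernels the support of the spectral measure \citep{steinwart,micchelli,sriperumbudur}.

When the kernel is learned from data, we would like such a test to apply to whichever kernel is selected. With this aim, \citet{colbert} introduced the Tessellated Kernels (TKs), which are parameterized by a matrix $P\succeq0$ and a basis of monomials of degree $d$. \citet{talitckii} gave an efficient Frank-Wolfe algorithm for optimizing over this family, and proved that a TK is universal whenever $P\succ0$ (their Theorem~15).

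Unfortunately, this hypothesis excludes the matrices of most interest. The Frank-Wolfe algorithm steps towards matrices of rank one, and \citet[Appendix~C]{talitckii} report optimal matrices of rank one. In fact, an optimal $P$ is positive definite only if the learned predictor is constant (Section~\ref{sec:setting}). Nor can the hypothesis simply be dropped, since the constant kernel is a TK. The natural improvement, then, would be a test which tells us which singular matrices give universal kernels. The main goal of this paper is to show that there is no such test.

Our starting point is a description of the measures which annihilate a TK (Section~\ref{sec:framework}). These are the solutions of a linear system of Partial Differential Equations (PDEs) with polynomial coefficients, subject to finitely many moment conditions. Moreover, every such system arises from a matrix of rank at most one. In Section~\ref{sec:main}, we use systems in two variables to simulate arbitrary programs. It follows that, for rank-one TKs on the square, universality is exactly as hard as deciding whether a program halts on every input. Neither universality nor its failure can therefore always be certified. The same construction shows that, on three features, universality carries no computable bound on the number of samples needed to fit a linear function.

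In addition, Section~\ref{sec:small} identifies improvements which are possible. Positive definiteness can be relaxed to corank less than $\binom{n+d}{d}$, where $n$ is the number of features, and this is sharp up to a factor of $1+2d/(n+d)$. For $d\le1$, which covers the accuracy benchmarks of \citet{talitckii}, we characterize the universal kernels completely. For $d=3$, the problem is already undecidable for some fixed $n$.

For kernels whose coefficients are generated by an arbitrary program, undecidability would be immediate. By contrast, a TK on the square consists of four polynomial pieces, and we know of no earlier undecidability result for universality of piecewise polynomial kernels. The closest results concern solvability of differential equations, for example in power series or polynomials \citep{adler,denef,abramov}. These rest on Hilbert's tenth problem, and the standard reduction for linear PDEs spends one independent variable on each Diophantine unknown. Our proof for $d=3$ adapts that idea, but it does not reach two variables. There, we instead use the FRACTRAN programs of \citet{conway}, whose complexity was determined by \citet{endrullis} following \citet{kurtz}. Two further ideas have precedents. \citet{berg} recast the Collatz conjecture as a uniqueness question for a linear functional equation, and \citet{john} related uniqueness for the operator $\partial_1\partial_2$ to horizontal and vertical moves between points of a curve.

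\section{Notation}

We use $\N$ for the nonnegative integers and $\mathbf 1$ for the vector of ones. Inequalities between vectors are elementwise, and $\mathbf I(z)$ is $1$ if $z\ge0$ and $0$ otherwise. For $\beta\in\N^n$, the symbols $x^\beta$, $\beta!$ and $\partial^\beta$ have their usual multi-index meaning. For compact $X$, $\mcl C(X)$ denotes the continuous functions with the uniform norm $\norm{\cdot}_{\mcl C}$, and $\mcl M(X)$ the finite signed Borel measures, which we also regard as distributions on $\R^n$. The unit mass at $x$ is $\delta_x$, and $L^*$ is the formal adjoint of a differential operator $L$. For a compactly supported distribution $u$ on $\R$ and a polynomial $p$, the pushforward is defined by $\ip{p_*u}{\psi}=\ip{u}{\psi\circ p}$. The Chebyshev polynomials are defined for $l\in\Z$ by $T_l(\cos\theta)=\cos l\theta$, so that
\begin{equation}\label{eq:cheb}
T_{-l}=T_l,\qquad T_j\circ T_l=T_{jl},\qquad 2T_jT_l=T_{l+j}+T_{l-j}.
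\end{equation}
We use two standard facts throughout. First, a compactly supported distribution which annihilates all polynomials is zero. Second, $\partial^\beta$ is injective on distributions supported in the positive orthant, where it is inverted by repeated integration.

\section{Tessellated Kernels and Universality}\label{sec:setting}

Let $X=[0,1]^n$ and $Y=[-\delta,1+\delta]^n$, where $\delta>0$ is a fixed rational number. Let $Z_d(z,x)$ be the vector of monomials in $(z,x)$ of degree at most $d$. The set $\mcl K_T^d$ consists of the kernels
\begin{equation}\label{eq:TK}
k_P(x,y)=\int_Y N(z,x)^TPN(z,y)\,dz,\qquad
N(z,x)=\begin{bmatrix}Z_d(z,x)\,\mathbf I(z-x)\\ Z_d(z,x)\,(1-\mathbf I(z-x))\end{bmatrix},
\end{equation}
where $P\succeq0$. We denote the length of $N$ by $n_P$. Integrating in~\eqref{eq:TK} shows that $k_P$ is a polynomial in $x$, $y$ and the quantities $\max\{x_i,y_i\}$. When $P$ is rational, the coefficients of this polynomial are rational and computable.

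\subsection{Universality}

\begin{defn}
The kernel $k_P$ is \textbf{universal} if the span of $\{k_P(x,\cdot):x\in X\}$ is dense in $\mcl C(X)$. Its \textbf{annihilator} is
\[
\mcl A(P):=\Bigl\{\mu\in\mcl M(X):\ \int k_P(x,y)\,d\mu(y)=0\ \text{ for all }x\in X\Bigr\}.
\]
\end{defn}

By the Hahn-Banach and Riesz theorems, $k_P$ is universal if and only if $\mcl A(P)=\{0\}$ \citep{micchelli}. Two weaker properties have similar descriptions. The kernel is \emph{characteristic} if $\mcl A(P)$ contains no nonzero measure of total mass zero. Its integral operator is injective on $L_2(X)$ if $\mcl A(P)$ contains no nonzero $L_2$ density.

\subsection{Learned Parameters are Singular}

For both classification and regression, the learning problem of \citet{talitckii} has the form
\begin{equation}\label{eq:learn}
\min_{P\in\mcl X}\ \max_{\alpha\in\mcl Y}\ \kappa(\alpha)-\frac12\iint k_P\,d\mu_\alpha\,d\mu_\alpha,
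\qquad \mcl X:=\{P\succeq0:\operatorname{trace}(P)=n_P\}.
\end{equation}
Here $\kappa$ is continuous and concave, $\mcl Y$ is compact and convex, and $\mu_\alpha$ is a measure on the data points which is linear in $\alpha$ and has total mass zero for $\alpha\in\mcl Y$. The predictor is $\int k_P(\cdot,y)\,d\mu_\alpha(y)$ plus a constant.

\begin{lem}
If a positive definite matrix solves~\eqref{eq:learn}, then the associated predictor is constant.
\end{lem}
\begin{proof}
By the minimax theorem, such a matrix $P$ belongs to a saddle point $(P,\alpha)$. Let $M(z)=\int N(z,x)\,d\mu_\alpha(x)$ and $D=\int_YMM^Tdz$. Then $P$ maximizes $\operatorname{trace}(DP)$ over $\mcl X$ and lies in the relative interior of $\mcl X$, so $D$ is a multiple of the identity. The two entries of $N$ which contain the constant monomial sum to $1$, so the corresponding entries of $M$ sum to $0$. Hence $D$ is singular. Therefore $D=0$, $M=0$ almost everywhere, and $\int k_P(\cdot,y)\,d\mu_\alpha(y)=0$.
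\end{proof}

\subsection{Decidability}\label{subsec:dec}

A set of finite strings is $\Pi^0_1$ if it has the form $\{s:\forall i\ \mcl R(s,i)\}$, and $\Pi^0_2$ if it has the form $\{s:\forall i\,\exists j\ \mcl R(s,i,j)\}$, where $\mcl R$ is decidable. It is $\Pi^0_2$-hard if every $\Pi^0_2$ set reduces to it by a computable map, and $\Pi^0_2$-complete if it is also $\Pi^0_2$. Neither a $\Pi^0_2$-complete set nor its complement is recursively enumerable. In particular, such a set is not $\Pi^0_1$.

Suppose we are given a rational $P$, a rational polynomial $f$, a rational $\epsilon$ and $m\in\N$. Since $k_P$ is piecewise polynomial, the statement
\begin{equation}\label{eq:tarski}
\text{there exist }\alpha\in\R^m,\ x^{(1)},\dots,x^{(m)}\in X\text{ with }
\Bigl\lVert f-\sum_{i=1}^m\alpha_ik_P(x^{(i)},\cdot)\Bigr\rVert_{\mcl C}\le\epsilon
\end{equation}
is a first-order sentence over the reals, and is therefore decidable \citep{tarski}. The same is true if the expansion includes a bias term. Now $k_P$ is universal if and only if, for every $f$ and $\epsilon>0$, some $m$ satisfies~\eqref{eq:tarski}. Thus universality is a $\Pi^0_2$ property of $P$.

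\section{A General Framework for Representation of Annihilators}\label{sec:framework}

In this section, we determine which spaces of measures occur as $\mcl A(P)$. Every $v\in\R^{n_P}$ defines polynomials $q_v$ and $r_v$ through
\[
v^TN(z,x)=q_v(z,x)\,\mathbf I(z-x)+r_v(z,x).
\]
Specifically, if $v_1,v_2$ are the two halves of $v$, then $q_v=(v_1-v_2)^TZ_d$ and $r_v=v_2^TZ_d$. Every pair of polynomials of degree at most $d$ arises from exactly one $v$. For a polynomial $q$ and $\mu\in\mcl M(X)$, define
\[
(V_q\mu)(z):=\int_{x\le z}q(z,x)\,d\mu(x),\qquad z\in\R^n.
\]

\begin{lem}\label{lem:ann}
A measure $\mu\in\mcl M(X)$ lies in $\mcl A(P)$ if and only if, for every $v$ in the range of $P$,
\begin{equation}\label{eq:ann}
V_{q_v}\mu=0\ \text{ a.e.\ on }\R^n\qquad\text{and}\qquad\int r_v(z,x)\,d\mu(x)=0\ \text{ for all }z.
\end{equation}
Furthermore, if $q(z,x)=\sum_{\gamma\le\beta}\ell_\gamma(x)(z-x)^\gamma/\gamma!$, then
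\begin{equation}\label{eq:pde}
V_q\mu=0\ \text{ a.e.}\qquad\Longleftrightarrow\qquad\sum_{\gamma\le\beta}\partial^{\beta-\gamma}(\ell_\gamma\mu)=0.
\end{equation}
\end{lem}
\begin{proof}
Let $M(z)=\int N(z,x)\,d\mu(x)$. If $\mu\in\mcl A(P)$, then $\int_YM^TPM\,dz=\iint k_P\,d\mu\,d\mu=0$, so $PM=0$ a.e.\ on $Y$. The converse follows from~\eqref{eq:TK}. Hence $\mu\in\mcl A(P)$ if and only if, for every $v$ in the range of $P$,
\[
(V_{q_v}\mu)(z)+\int r_v(z,x)\,d\mu(x)=0\quad\text{for a.e. }z\in Y.
\]
The first term is zero outside the positive orthant and the second is a polynomial. Since $\delta>0$, this identity forces the polynomial to be zero, and then $V_{q_v}\mu=0$ a.e.\ on $Y$. For any set $S$ of indices, $V_{q_v}\mu$ is a polynomial in $(z_i)_{i\in S}\in(1,\infty)^S$ when the other coordinates are fixed in $[0,1]$. By Fubini's theorem, it therefore vanishes a.e.\ on $\R^n$. This proves the first claim.

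For the second, $\partial^{\gamma+\mathbf 1}\bigl(z^\gamma\mathbf I(z)/\gamma!\bigr)=\delta_0$ gives $\partial^{\beta+\mathbf 1}V_q\mu=\sum_\gamma\partial^{\beta-\gamma}(\ell_\gamma\mu)$. Since $V_q\mu$ is supported in the positive orthant, \eqref{eq:pde} follows.
\end{proof}

The following example shows that universality can depend on arithmetic properties of $P$.

\begin{exmp}\label{ex:square}
Let $n=1$, $d=2$ and $P=vv^T$, where $r_v=0$ and
\[
q_v(z,x)=x(1-x)+(x-\tfrac12)(z-x)+\tfrac{\lambda}{2}(z-x)^2 .
\]
By Lemma~\ref{lem:ann}, $\mcl A(P)$ is defined by $\partial^2(x(1-x)\mu)+\partial((x-\frac12)\mu)+\lambda\mu=0$. The polynomials $S_l(x):=T_l(2x-1)$ satisfy $x(1-x)S_l''-(x-\frac12)S_l'=-l^2S_l$. The equation is therefore equivalent to $(\lambda-l^2)\int S_l\,d\mu=0$ for all $l\in\N$. If $\lambda=l^2$, then by orthogonality it is solved by
\[
d\sigma_l:=S_l(x)\,dx/\sqrt{x(1-x)} .
\]
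For any other $\lambda$, it forces $\mu=0$. Thus $k_P$ is universal if and only if $\lambda$ is not the square of an integer. In particular, the universal parameters do not form a semialgebraic set.
\end{exmp}

\begin{defn}
A \textbf{polynomial system} on $X$ is a finite list of linear differential operators $L_j$ with polynomial coefficients, together with a finite list of polynomials $f_i$. Its \textbf{solutions} are the $\mu\in\mcl M(X)$ such that $L_j\mu=0$ on $\R^n$ for all $j$ and $\int f_i\,d\mu=0$ for all $i$.
\end{defn}

Lemma~\ref{lem:ann} supplies one PDE for each dimension of the range of $P$. We now show that a single dimension can enforce any number of PDEs.

\begin{thm}\label{thm:rankone}
The annihilator of every TK is the solution space of a polynomial system. Conversely, the solution space of every polynomial system equals $\mcl A(vv^T)$ for some degree $d$ and vector $v$. If the system has rational coefficients, then $v$ may be taken rational, and $d$ and $v$ can be computed from the system.
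\end{thm}
\begin{proof}
For the first statement, apply Lemma~\ref{lem:ann} to a basis of the range of $P$.

For the converse, we will sum the squares of the equations, after integrating $\mu$ enough times to make this legitimate. Suppose each $L_j$ is a sum of terms $\partial^\beta\circ\ell$, where $|\beta|\le s$ and $\ell$ is a polynomial of degree at most $D$. Let $\sigma=s+nD$ and $\tau=2\sigma+2$. Leibniz's rule gives
\[
\ell\circ\partial^{\tau\mathbf 1}=\sum_{\gamma\le D\mathbf 1}(-1)^{|\gamma|}\binom{\tau\mathbf 1}{\gamma}\,\partial^{\tau\mathbf 1-\gamma}\circ(\partial^\gamma\ell).
\]
Hence $L_j\partial^{\tau\mathbf 1}=\partial^{(\tau-D)\mathbf 1}\tilde L_j$, where $\tilde L_j$ has polynomial coefficients and order at most $\sigma$.

Given $\mu\in\mcl M(X)$, let $F=V_e\mu$, where $e(z,x)=\prod_i\bigl((z_i-x_i)^{\tau-1}/(\tau-1)!\bigr)$. Then $\partial^{\tau\mathbf 1}F=\mu$. The derivatives of $F$ up to order $2\sigma$ are continuous, vanish outside the positive orthant, and grow at most polynomially. By injectivity of $\partial^{(\tau-D)\mathbf 1}$, we have $L_j\mu=0$ if and only if $\tilde L_jF=0$.

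Now let $\omega(z)=\exp(-z_1-\dots-z_n)$ and define
\[
L:=\sum_j\omega^{-1}\circ\tilde L_j^*\circ\omega\circ\tilde L_j .
\]
Conjugation by $\omega$ replaces $\partial_i$ with $\partial_i-1$, so $L$ has polynomial coefficients and order at most $2\sigma$. Integration by parts produces no boundary terms, and hence
\[
\int_{\R^n}F\,(LF)\,\omega\,dz=\sum_j\int_{\R^n}(\tilde L_jF)^2\,\omega\,dz .
\]
It follows that $LF=0$ if and only if $L_j\mu=0$ for all $j$. Since the order of $L$ is at most $\tau-2$, we may differentiate under the integral to obtain $LF=V_q\mu$, where $q$ is the result of applying $L$ to $e$ in the variable $z$. Finally, let $r(z,x)=\sum_iz_1^if_i(x)$, let $d$ bound the degrees of $q$ and $r$, and choose $v$ with $(q_v,r_v)=(q,r)$. By Lemma~\ref{lem:ann}, $\mcl A(vv^T)$ is the solution space. Every step is effective and preserves rationality.
\end{proof}

\section{Undecidability of Universality with Two Features}\label{sec:main}

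In this section, we construct a polynomial system on the square whose nonzero solutions detect the inputs on which a given program runs forever. We first express halting through functional equations in one variable. These equations are nonlocal, and the second step uses the second variable to express them as PDEs.

\subsection{Step 1: Programs as Functional Equations}

A \emph{FRACTRAN program} is a nonempty finite list of positive rational numbers \citep{conway}. For $l\in\Z$, let $\rho(l)$ be the first number in the list whose product with $l$ is an integer, and let $g(l)=\rho(l)\,l$. If there is no such number, we call $l$ \emph{terminal}. The program \emph{halts} on $l$ if the sequence $l,g(l),g(g(l)),\dots$ reaches a terminal integer, and is \emph{total} if it halts on every positive integer.

\begin{prop}[\citealp{endrullis}]\label{prop:fractran}
The set of total FRACTRAN programs is $\Pi^0_2$-complete.
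\end{prop}

Let $a$ be a common denominator of the program. Whether $l$ is terminal, and the value of $\rho(l)$, depend only on $l$ modulo $a$ and are unchanged when $l$ is replaced by $-l$. Call an even sequence $c:\Z\to\R$ \emph{invariant} if $c(l)=0$ for terminal $l$ and $c(l)=c(g(l))$ for all other $l$.

Since $g(0)=0$, the indicator $c_0$ of $\{0\}$ is always invariant. If the program is total, then every invariant sequence is a multiple of $c_0$. If it is not total, then the indicator $c_1$ of the nonzero integers on which it fails to halt is a second, linearly independent, invariant sequence.

\begin{lem}\label{lem:functional}
Let $u$ be a compactly supported distribution on $\R$. The sequence $c(l)=\ip{u}{T_l}$ is invariant if and only if, for $l=0,\dots,2a-1$,
\begin{equation}\label{eq:functional}
(T_a)_*(T_lu)=\begin{cases}0&\text{if $l$ is terminal,}\\ (T_{\rho(l)a})_*(T_{g(l)}u)&\text{otherwise.}\end{cases}
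\end{equation}
Furthermore, every bounded even sequence $c$ arises from a $u$ supported in $[-1,1]$ such that, for some constant $C$, all $j\ge1$, all $l$ and all smooth $\psi$,
\begin{equation}\label{eq:H1}
|\ip{(T_j)_*(T_lu)}{\psi}|\le C\norm{\psi}_{H^1(-1,1)} .
\end{equation}
\end{lem}
\begin{proof}
Let $\Delta(l)=c(l)$ for terminal $l$ and $\Delta(l)=c(l)-c(g(l))$ otherwise, so that $c$ is invariant if and only if $\Delta=0$. Testing~\eqref{eq:functional} against each $T_j$ and using~\eqref{eq:cheb}, we find that it is equivalent to
\[
\Delta(l+ja)+\Delta(l-ja)=0\quad\text{for all }j\in\Z .
\]
This holds if $\Delta=0$. Conversely, fix $0\le l<a$ and let $\Delta_j=\Delta(l+ja)$. The equations for $l$ and $l+a$ give $\Delta_j=-\Delta_{-j}$ and $\Delta_{1+j}=-\Delta_{1-j}$. Hence $\Delta_0=\Delta_1=0$ and $\Delta_{j+2}=-\Delta_{-j}=\Delta_j$, so $\Delta=0$.

Now let $c$ be bounded and even. For smooth $\psi$, write $\psi=\sum_{l\ge0}\psi_lT_l$ on $[-1,1]$ and let $\norm{\psi}_W=\sum_l|\psi_l|$. We have $|\psi_0|\le\max_{[-1,1]}|\psi|$ and, by Parseval's identity,
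\[
\frac\pi2\sum_{l\ge1}l^2\psi_l^2=\int_{-1}^1\psi'(t)^2\sqrt{1-t^2}\,dt .
\]
By the Cauchy-Schwarz inequality, $\norm{\psi}_W$ is at most a constant times $\norm{\psi}_{H^1(-1,1)}$. Thus $\ip{u}{\psi}:=\sum_{l\ge0}c(l)\psi_l$ defines a distribution supported in $[-1,1]$ with $\ip{u}{T_l}=c(l)$. By~\eqref{eq:cheb}, $\norm{T_l\cdot(\psi\circ T_j)}_W\le\norm{\psi}_W$, which gives~\eqref{eq:H1}.
\end{proof}

\subsection{Step 2: Functional Equations as PDEs}

Let $\Omega=[-1,4]$ and $K\ge2$. Suppose that $p_1,\dots,p_K\in\Q[t]$ take positive and pairwise distinct values at each $t\in\Omega$, so that their graphs over $\Omega$ are disjoint. Let $R=\Omega\times[0,H]$, where the integer $H$ exceeds all of these values. Given a matrix $A(t)$ of rational polynomials with $K$ columns, let $\mcl U$ be the space of tuples $\mathbf u=(u_1,\dots,u_K)$ of distributions supported in $\Omega$ such that
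\begin{equation}\label{eq:U}
\sum_{e=1}^K(p_e)_*u_e=0\qquad\text{and}\qquad A\mathbf u=0 .
\end{equation}

\begin{lem}\label{lem:graphs}
From $p_1,\dots,p_K$ and $A$, one can compute finitely many linear PDEs with rational polynomial coefficients whose solutions $\mu\in\mcl M(R)$ admit an injective linear map $\mu\mapsto\mathbf u\in\mcl U$ with the following properties.
\begin{enumerate}
\item[(a)] If $\mathbf u\in\mcl U$ satisfies $|\ip{u_e}{\psi}|\le C\norm{\psi}_{H^1(\Omega)}$ for some $C$ and all $e$ and $\psi$, then $\mathbf u$ is the image of a solution which has an $L_2$ density.
\item[(b)] The total mass of a solution is $\mu(R)=\frac{(-1)^{K+1}}{K!}\sum_e\ip{u_e}{t\,p_e^K}$.
\end{enumerate}
\end{lem}

The full proof is given in Appendix~\ref{app:graphs}, and the idea is as follows. In coordinates $(t,y)$, one PDE confines $\nu=\partial_t\partial_y^K\mu$ to the $K$ graphs and the bottom edge of $R$. We let $u_e$ be the part of $\nu$ on the $e$th graph. Because $\mu$ has compact support, $\nu$ integrates to zero along horizontal lines, which is the first condition in~\eqref{eq:U}. For the same reason, the first $K$ moments of $\nu$ vanish along vertical lines. The bottom edge must therefore carry an invertible linear combination of all the $u_e$, and the condition $A\mathbf u=0$ can be imposed there by further PDEs.

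\subsection{The Reduction}

We now combine the two steps with Theorem~\ref{thm:rankone}.

\begin{thm}\label{thm:main}
Fix $n\ge2$. From a FRACTRAN program, one can compute a degree $d$ and a rational rank-one matrix $P\in\mcl X$ such that:
\begin{enumerate}
\item[(a)] if the program is total, then $k_P$ is universal;
\item[(b)] otherwise, $\mcl A(P)$ contains a nonzero $L_2$ density of total mass zero.
\end{enumerate}
Consequently, for rational rank-one $P$, with $d$ as part of the input, universality of $k_P$ is $\Pi^0_2$-complete. The characteristic property and injectivity of the integral operator are $\Pi^0_2$-hard.
\end{thm}
\begin{proof}
We begin with $n=2$.

\emph{The graphs.} List the occurrences of terms $(T_j)_*(T_lu)$ in~\eqref{eq:functional} as $(T_{j_e})_*(T_{l_e}u)$ for $e=1,\dots,E$, and let $j_0=1$ and $l_0=0$. For each $e=0,\dots,E$, we use the two polynomials
\[
p_e(t)=h_e+T_{j_e}(t),\qquad \bar p_e(t)=h_e+t-3,
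\]
with associated distributions $u_e$ and $\bar u_e$. Thus $K=2E+2$. Over $\Omega$, both polynomials take values in the band $[h_e-4,\,h_e+T_{j_e}(4)]$. We choose integers $h_e\ge5$ so that these bands are disjoint, with band $0$ on top. The value of $h_0$ will be fixed below. For $j\ge1$, we have $T_j\ge-1$ on $[-1,1]$ and $T_j(t)\ge t$ on $[1,4]$. Hence $p_e>\bar p_e$ on $\Omega$, and all $K$ graphs are disjoint.

Since the bands are disjoint, the first condition in~\eqref{eq:U} is equivalent to
\begin{equation}\label{eq:copy}
\bar u_e=-(T_{j_e}+3)_*u_e,\qquad e=0,\dots,E .
\end{equation}
We choose the rows of $A$ to impose $u_e=T_{l_e}u_0$ for each $e$, together with one relation for each equation in~\eqref{eq:functional}. This relation is $\bar u_e=\bar u_{e'}$ if the equation equates terms $e$ and $e'$, and is $\bar u_e=0$ if it equates term $e$ to zero.

\emph{The solutions.} Let $\mcl S_0$ be the solution space given by Lemma~\ref{lem:graphs}. An element of $\mcl U$ is determined by $u_0$, and $u_0$ satisfies~\eqref{eq:functional}. By Lemma~\ref{lem:functional}, $\mu\mapsto(\ip{u_0}{T_l})_{l\in\Z}$ is therefore an injective linear map from $\mcl S_0$ to the invariant sequences.

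Conversely, given a bounded invariant sequence, take $u_0$ from Lemma~\ref{lem:functional}, let $u_e=T_{l_e}u_0$, and define $\bar u_e$ by~\eqref{eq:copy}. The $u_e$ are supported in $[-1,1]$ and the $\bar u_e$ in $[2,4]$, so we obtain an element of $\mcl U$. By~\eqref{eq:H1} and Lemma~\ref{lem:graphs}(a), it is the image of an $L_2$ density in $\mcl S_0$. Let $\mu_0$ be the density which corresponds to $c_0$. If the program is total, then $\mcl S_0$ is spanned by $\mu_0$. Otherwise, $c_1$ gives a second, linearly independent, $L_2$ density in $\mcl S_0$.

\emph{Removing $\mu_0$.} By Lemma~\ref{lem:graphs}(b) and~\eqref{eq:copy},
\[
(-1)^{K+1}K!\,\mu_0(R)=\sum_{e=0}^E\bigl\langle u_0,\ T_{l_e}\,(t-3-T_{j_e})\,(h_e+T_{j_e})^K\bigr\rangle,
\]
where $\ip{u_0}{T_l}=c_0(l)$. The right-hand side is a polynomial in $h_0$ with computable rational coefficients and leading term $-3h_0^K$. We choose $h_0$ so that it is not a root, and add the moment condition $\int1\,d\mu=0$. After rescaling $R$ to the unit square, we have a rational polynomial system. Its solution space $\mcl S$ is $\{0\}$ if the program is total, and otherwise contains a nonzero $L_2$ density of mass zero.

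\emph{Additional features.} If $n>2$, we use the same system and add the equations $x_i(1-x_i)\partial_i\mu=0$ for $i\ge3$. Such an equation says that $\partial_i\mu=\eta_0\otimes\delta_0+\eta_1\otimes\delta_1$ for distributions $\eta_0,\eta_1$ in the other variables. Compact support forces $\eta_1=-\eta_0$, so $\mu$ is the product of $\eta_0$ with Lebesgue measure on $[0,1]$. The solutions are thus the products of elements of $\mcl S$ with Lebesgue measure on $[0,1]^{n-2}$.

Finally, Theorem~\ref{thm:rankone} gives a rational vector $v$, which is nonzero because of the moment condition. Then $P=n_Pvv^T/(v^Tv)$ satisfies (a) and (b). The hardness claims follow from Proposition~\ref{prop:fractran}, and universality is $\Pi^0_2$ by Subsection~\ref{subsec:dec}.
\end{proof}

\paragraph{Note:} Consider any sufficient condition for universality whose certificates can be checked by an algorithm, such as feasibility of some level of a computable hierarchy of semidefinite programs. The certified matrices are recursively enumerable, so the condition misses some universal TK on the square with rank-one parameter. Certificates of non-universality are incomplete for the same reason. Furthermore, the reduction translates any $\Pi^0_2$ statement, such as the Collatz conjecture, into the universality of a specific kernel.

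\subsection{A Lower Bound on the Number of Support Vectors}

Universality promises that any continuous target can be fitted from sufficiently many samples. We now show that no computable function says how many, even if the target is linear and the samples and coefficients are chosen optimally. Let $n=3$ and fix a rational $0<\epsilon<1/2$. Define $m(P)$ to be the least $m$ such that
\[
\max_{x\in X}\ \Bigl|\,x_3-b-\sum_{i=1}^m\alpha_ik_P(x^{(i)},x)\Bigr|\le\epsilon
\]
for some $b\in\R$, $\alpha\in\R^m$ and $x^{(i)}\in X$, with $m(P)=\infty$ if there is none. If $k_P$ is universal, then $m(P)$ is finite. For comparison, a constant predictor achieves error $1/2$.

\begin{thm}\label{thm:samples}
For every computable $F:\N\to\N$, there exist a degree $d$ and a rational rank-one $P\in\mcl X$ such that $k_P$ is universal on $[0,1]^3$ and $m(P)>F(|P|)$, where $|P|$ is the bit size of $P$.
\end{thm}
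\begin{proof}
Given a program, let $L_j$ and $\mcl S$ be the operators and the solution space on the square from the proof of Theorem~\ref{thm:main}. Let $\mcl W$ be the set of rational polynomials $w(x_1,x_2)$ which are positive on the square. Membership in $\mcl W$ is decidable. For $w\in\mcl W$, consider the polynomial system
\[
x_3(1-x_3)\mu=0,\qquad L_j(w\mu)=0,\qquad\int w\,d\mu=\int x_3w\,d\mu=0 .
\]
Its solutions are the measures $(w^{-1}\mu')\otimes\delta_0+(w^{-1}\mu'')\otimes\delta_1$ with $\mu',\mu''\in\mcl S$. Let $P_w\in\mcl X$ be the normalized rank-one matrix computed by Theorem~\ref{thm:rankone}. If the program is total, then every $k_{P_w}$ is universal.

Suppose the program is not total. Choose $\mu\in\mcl S$ whose positive part $\mu^+$ is nonzero, and a Borel set $B$ which carries $\mu^+$ and is null for $\mu^-$. Approximate the indicator of $B$ in $L_1(|\mu|)$ by a strictly positive continuous function, and approximate the reciprocal of this function uniformly by $w\in\mcl W$. Since $2\epsilon<1$, sufficiently close approximations give
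\[
\int w^{-1}d\mu>2\epsilon\int w^{-1}d|\mu| .
\]
The measure $\sigma=(w^{-1}\mu)\otimes(\delta_1-\delta_0)$ lies in $\mcl A(P_w)$ and has mass zero. It therefore annihilates every expansion $h=b+\sum_i\alpha_ik_{P_w}(x^{(i)},\cdot)$, and so
\[
\int w^{-1}d\mu=\int(x_3-h)\,d\sigma\le2\,\norm{x_3-h}_{\mcl C}\int w^{-1}d|\mu| .
\]
Hence $\norm{x_3-h}_{\mcl C}>\epsilon$, and $m(P_w)=\infty$.

If the theorem failed for some $F$, then a program would be total if and only if $m(P_w)\le F(|P_w|)$ for all $w\in\mcl W$. Each of these inequalities is decidable by Subsection~\ref{subsec:dec}. Totality would then be $\Pi^0_1$, contradicting Proposition~\ref{prop:fractran}.
\end{proof}

\section{Tessellated Kernels of Small Corank or Small Degree}\label{sec:small}

The kernels of Section~\ref{sec:main} have small rank and unbounded degree. In this section, we examine what can be guaranteed when the rank is large or the degree is fixed.

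\subsection{Small Corank Implies Universality}

\begin{prop}\label{prop:corank}
If $P\succeq0$ has corank less than $\binom{n+d}{d}$, then $k_P$ is universal. There is a $P\succeq0$ of corank at most $\bigl(1+\frac{2d}{n+d}\bigr)\binom{n+d}{d}$ for which $k_P$ is not universal.
\end{prop}
\begin{proof}
The vectors $v$ for which $r_v=0$ and $q_v$ depends only on $z$ form a subspace of dimension $\binom{n+d}{d}$. Under the first hypothesis, the range of $P$ contains a nonzero such $v$. For $\mu\in\mcl A(P)$, Lemma~\ref{lem:ann} gives $q_v\cdot V_1\mu=0$ a.e. Hence $V_1\mu=0$ a.e., and $\mu=0$.

For the second claim, take distinct $x',x''\in X$ and let $P$ be the orthogonal projection onto the space of $v$ such that
\[
q_v(\cdot,x')=0,\qquad q_v(\cdot,x'')-q_v(\cdot,x')=0,\qquad r_v(\cdot,x'')-r_v(\cdot,x')=0 .
\]
Then $\delta_{x'}-\delta_{x''}\in\mcl A(P)$. The first equation imposes $\binom{n+d}{d}$ linear conditions. The two differences have degree at most $d-1$, so each imposes at most $\frac{d}{n+d}\binom{n+d}{d}$ conditions.
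\end{proof}

\subsection{Universality in $\mcl K_T^1$ is Decidable}

\begin{thm}\label{thm:degone}
Let $d\le1$ and $P\succeq0$. If $q_v$ depends on $z$ for some $v$ in the range of $P$, then $k_P$ is universal. Otherwise, let $B$ be the set of common zeros in $X$ of the affine functions $q_v(x)$, for $v$ in the range of $P$. Then $k_P$ is universal if and only if $B$ is empty or $B=\{x'\}$ with $k_P(x',x')>0$. For rational $P$, these conditions can be checked in polynomial time.
\end{thm}
\begin{proof}
Suppose $0\ne\mu\in\mcl A(P)$. For $v$ in the range of $P$, write $q_v=a_0+a^Tx+c^T(z-x)$. We must show that $c=0$. The transform $\hat\mu(\xi)=\int e^{-\xi^Tx}d\mu(x)$ is entire, and is bounded for purely imaginary $\xi$. Transforming~\eqref{eq:pde} with $\beta=\mathbf 1$ and dividing by $\xi_1\cdots\xi_n$ gives
\[
a_0\hat\mu-a^T\nabla\hat\mu+\sum_j\frac{c_j}{\xi_j}\,\hat\mu=0 .
\]
Write $\hat\mu=\xi^\gamma G$, where $G$ is entire and is not divisible by any $\xi_j$. Then
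\[
a_0G-a^T\nabla G+\sum_j\frac{c_j-a_j\gamma_j}{\xi_j}\,G=0 .
\]
Multiplying by $\xi_j$ and letting $\xi_j\to0$ shows that $c_j=a_j\gamma_j$ for each $j$. Hence $a^T\nabla G=a_0G$, so $|G(\xi+\mathrm{i}ta)|=|G(\xi)|$ for all real $t$. Choose a purely imaginary $\xi$ with $\hat\mu(\xi)\ne0$. Then
\[
|\hat\mu(\xi+\mathrm{i}ta)|=|G(\xi)|\prod_j|\xi_j+\mathrm{i}ta_j|^{\gamma_j}
\]
is bounded in $t$ and nonzero at $t=0$. This forces $a_j\gamma_j=0$ for every $j$, and so $c=0$.

Now suppose that no $q_v$ depends on $z$. By Lemma~\ref{lem:ann}, $\mcl A(P)$ consists of the measures on the polytope $B$ which satisfy finitely many linear conditions. It is trivial if $B$ is empty and nontrivial if $B$ is infinite. If $B=\{x'\}$, it is nontrivial exactly when it contains $\delta_{x'}$, that is, when $k_P(x',x')=0$. The $q_v$ can be read from the columns of $P$, and the three cases are distinguished by $2n$ linear programs which minimize and maximize each coordinate over $B$.
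\end{proof}

In particular, for $d=1$ the matrix $vv^T$ gives a universal kernel for every $v$ outside a linear subspace of codimension $n$.

\subsection{Universality in $\mcl K_T^3$ is Undecidable}

By the Davis-Putnam-Robinson-Matiyasevich theorem \citep[see][]{davis}, there is an integer polynomial $p(\theta,l_1,\dots,l_\kappa)$ with the following property. The set of positive integers $\theta$ for which $p=0$ has a solution in positive integers $l_i$ is recursively enumerable but not decidable. The complement of this set is therefore not recursively enumerable. We use Example~\ref{ex:square} to force a feature to encode a positive integer.

\begin{thm}\label{thm:degthree}
There is a fixed $n$ such that, for $d=3$, the set of rational $P\succeq0$ for which $k_P$ is universal is not recursively enumerable. In particular, it is undecidable.
\end{thm}
\begin{proof}
Let $D$ be the degree of $p$ and let $\tilde p_\theta(y)=(y_1\cdots y_\kappa)^Dp(\theta,1/y_1,\dots,1/y_\kappa)$. We use features $s_i,t_i,y_i$ for $i=1,\dots,\kappa$, and one further feature for each monomial $y^\gamma$ with $\gamma\le D\mathbf 1$ and $|\gamma|\ge2$. Their number does not depend on $\theta$.

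Quadratic equations define each monomial feature as a product of two others and impose $t_i=y_i^2$. The condition $\tilde p_\theta(y)=0$ is then an affine equation in the features. For each of these equations $f=0$, we impose $f\mu=0$. For each $i$, we also impose
\begin{equation}\label{eq:integer}
\partial_{s_i}^2\bigl(t_is_i(1-s_i)\mu\bigr)+\partial_{s_i}\bigl(t_i(s_i-\tfrac12)\mu\bigr)+\mu=0 .
\end{equation}
By~\eqref{eq:pde}, each condition has the form $V_q\mu=0$ with $q$ of degree at most three. Let $P_\theta=\sum vv^T$, with one vector $v$ satisfying $(q_v,r_v)=(q,0)$ for each condition. Then $\mcl A(P_\theta)$ is the space of solutions.

As in Example~\ref{ex:square}, \eqref{eq:integer} is equivalent to $\int(1-l^2t_i)S_l(s_i)\varphi\,d\mu=0$ for all $l\in\N$ and all polynomials $\varphi$ in the features other than $s_i$. The marginal of $S_l(s_i)\mu$ on these features is thus carried by $\{l^2t_i=1\}$. It follows that the restriction of $\mu$ to the set where $t_i\notin\{1,\frac14,\frac19,\dots\}$ annihilates all polynomials, and so is zero. A solution is therefore carried by points at which $y_i=1/l_i$ for positive integers $l_i$ with $p(\theta,l_1,\dots,l_\kappa)=0$.

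Conversely, given such integers, take the product of the measures $\sigma_{l_i}$ in the variables $s_i$ with the unit mass at the corresponding values of the other features, all of which lie in $[0,1]$. This is a nonzero solution. Hence $k_{P_\theta}$ is universal if and only if $p(\theta,\cdot)$ has no zero in the positive integers.
\end{proof}

\section{Conclusion}

We have examined how far the universality of tessellated kernels extends beyond positive definite parameters. It extends to all parameters of small corank, and it can be tested exactly in degree at most one. No algorithmic test covers the whole family. The problem is $\Pi^0_2$-complete for rank-one parameters on two features when the degree is unrestricted, and is undecidable in degree three for some fixed number of features. On three features, universality with a rank-one parameter does not imply any computable bound on the number of support vectors.

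These are worst-case statements about the family, and we have not shown that the hard kernels arise as solutions of the learning problem~\eqref{eq:learn}. We also leave open decidability for a single feature and for degree two, although Example~\ref{ex:square} rules out a semialgebraic test in both cases.

\appendix

\section{Proof of Lemma~\ref{lem:graphs}}\label{app:graphs}

In this appendix, we use coordinates $(t,y)$ on $R$ and write $\nu=\partial_t\partial_y^K\mu$. We first describe all solutions which are distributions supported in $R$, and then prove (a) and (b).

\medskip\noindent\emph{Compact support.}
A distribution $\nu$ supported in $R$ has the form $\partial_t\partial_y^K\mu$, with $\mu$ supported in $R$, if and only if
\begin{equation}\label{eq:marginals}
\ip{\nu}{\psi(y)}=0\quad\text{and}\quad\ip{\nu}{\psi(t)y^j}=0\qquad\text{for all smooth $\psi$ and }0\le j<K .
\end{equation}
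Necessity holds because $\partial_t\partial_y^K$ annihilates these test functions. For sufficiency, let $\mu$ be the convolution of $\nu$ with the fundamental solution $\mathbf I(t,y)\,y^{K-1}/(K-1)!$. That is,
\begin{equation}\label{eq:Phi}
\ip{\mu}{\varphi}=\ip{\nu}{\Phi},\qquad
\Phi(t,y):=\int_t^\infty\!\!\int_y^\infty\frac{(y'-y)^{K-1}}{(K-1)!}\,\varphi(t',y')\,dy'\,dt' .
\end{equation}
If $\varphi$ is supported in $\{t<-1\}$ or in $\{y<0\}$, then $\Phi=0$ near $R$. If it is supported in $\{t>4\}$, then near $R$ the function $\Phi$ depends only on $y$. If it is supported in $\{y>H\}$, then near $R$ the function $\Phi$ is a polynomial in $y$ of degree less than $K$. In each case $\ip{\mu}{\varphi}=0$, so $\mu$ is supported in $R$. It is unique by injectivity of $\partial_t\partial_y^K$.

\medskip\noindent\emph{The first PDE.}
Let $Q(t,y)=\prod_e(y-p_e(t))$ and impose
\begin{equation}\label{eq:first}
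y^KQ\,\partial_t\partial_y^K\mu=0 .
\end{equation}
Then $\nu$ is supported on $K+1$ disjoint compact arcs, namely the graphs and the bottom edge. Near each arc, the factors of $y^KQ$ which belong to the other arcs do not vanish. Thus the part of $\nu$ on the $e$th graph is annihilated by $y-p_e(t)$, and the part on the bottom edge by $y^K$. By Taylor's theorem in $y$, \eqref{eq:first} is therefore equivalent to
\begin{equation}\label{eq:rep}
\ip{\nu}{\varphi}=\sum_{e=1}^K\ip{u_e}{\varphi(t,p_e(t))}-\sum_{j=0}^{K-1}\frac1{j!}\ip{\eta_j}{\partial_y^j\varphi(t,0)}
\end{equation}
for uniquely determined distributions $u_e$ and $\eta_j$ supported in $\Omega$.

For $\nu$ of this form, the second condition in~\eqref{eq:marginals} is
\begin{equation}\label{eq:eta}
\eta_j=\sum_ep_e^j\,u_e,\qquad 0\le j<K,
\end{equation}
and the first is
\[
\Bigl\langle\sum_e(p_e)_*u_e,\ \psi\Bigr\rangle=\sum_j\frac1{j!}\ip{\eta_j}{1}\,\psi^{(j)}(0).
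\]
The distribution on the left is supported in $(0,H)$ and the one on the right in $\{0\}$, so both must vanish. Conversely, if $\sum_e(p_e)_*u_e=0$, then~\eqref{eq:eta} gives $\ip{\eta_j}{1}=\sum_e\ip{u_e}{p_e^j}=0$. Hence $\mu\mapsto\mathbf u$ is a linear bijection from the distributional solutions of~\eqref{eq:first} supported in $R$ onto the tuples supported in $\Omega$ which satisfy the first condition in~\eqref{eq:U}.

\medskip\noindent\emph{The remaining PDEs.}
Fix a row $(A_1,\dots,A_K)$ of $A$. Let $W(t)=\prod_{e<e'}(p_e-p_{e'})$ and $Q_0(t)=Q(t,0)$, neither of which vanishes on $\Omega$. Define
\[
\phi=\sum_eA_eW\prod_{e'\ne e}\frac{y-p_{e'}}{p_e-p_{e'}},\qquad
\chi=Q_0^K-(Q_0-Q)^K,\qquad
\Lambda=\sum_{j=0}^{K-1}\frac{(-y)^j}{j!}\,\partial_y^j .
\]
Here $\phi=\sum_{j<K}\phi_j(t)y^j$ is a polynomial which satisfies $\phi(t,p_e(t))=WA_e$. The polynomial $\chi$ vanishes on every graph, and $\chi-Q_0^K$ is divisible by $y^K$. Also, $\partial_y\Lambda\varphi=(-y)^{K-1}\partial_y^K\varphi/(K-1)!$, so $\Lambda\varphi-\varphi(t,0)$ is a smooth multiple of $y^K$.

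It follows that $\chi\phi\Lambda\varphi$ vanishes on the graphs and agrees with $Q_0^K\varphi(t,0)\,\phi$ up to a smooth multiple of $y^K$. By~\eqref{eq:rep} and~\eqref{eq:eta},
\[
\ip{\nu}{\chi\phi\Lambda\varphi}
=-\sum_j\ip{\eta_j}{Q_0^K\phi_j\,\varphi(t,0)}
=-\Bigl\langle Q_0^KW\sum_eA_eu_e,\ \varphi(t,0)\Bigr\rangle .
\]
Thus, given~\eqref{eq:first}, the PDE
\[
\Lambda^*\bigl(\chi\phi\,\partial_t\partial_y^K\mu\bigr)=0
\]
is equivalent to $\sum_eA_eu_e=0$. We impose one such PDE for each row of $A$. All coefficients are computable rational polynomials, and the distributional solutions supported in $R$ are now in linear bijection with $\mcl U$. Restricting to measures gives the required injection.

\medskip\noindent\emph{Proof of (a).}
Let $\mu$ be the distribution which corresponds to $\mathbf u$, and let $\varphi$ be supported in a fixed bounded neighborhood of $R$. Below, $C$ denotes constants which do not depend on $\varphi$. For $(t,y)\in R$ and $0\le j<K$, \eqref{eq:Phi} gives
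\[
|\partial_y^j\Phi(t,y)|\le C\norm{\varphi}_{L_2},\qquad
|\partial_t\partial_y^j\Phi(t,y)|\le C\int|\varphi(t,y')|\,dy' .
\]
Since $K\ge2$, the functions $\Phi(t,p_e(t))$ and $\partial_y^j\Phi(t,0)$ therefore have $H^1(\Omega)$ norm at most $C\norm{\varphi}_{L_2}$. By~\eqref{eq:eta}, the $\eta_j$ satisfy the same kind of bound as the $u_e$. Then~\eqref{eq:Phi} and~\eqref{eq:rep} give $|\ip{\mu}{\varphi}|\le C\norm{\varphi}_{L_2}$, so $\mu$ has an $L_2$ density.

\medskip\noindent\emph{Proof of (b).}
Take $\varphi=ty^K$ in~\eqref{eq:rep}. The left-hand side is $(-1)^{K+1}K!\,\mu(R)$, and the right-hand side is $\sum_e\ip{u_e}{t\,p_e^K}$. \qed

\begin{thebibliography}{99}

\bibitem[Abramov and Petkov\v{s}ek(2012)]{abramov}
S.~A. Abramov and M.~Petkov\v{s}ek. On polynomial solutions of linear partial differential and ($q$-)difference equations. In \emph{Computer Algebra in Scientific Computing}, 2012.

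\bibitem[Adler(1969)]{adler}
A.~Adler. Some recursively unsolvable problems in analysis. \emph{Proceedings of the American Mathematical Society}, 22, 1969.

\bibitem[Berg and Meinardus(1994)]{berg}
L.~Berg and G.~Meinardus. Functional equations connected with the Collatz problem. \emph{Results in Mathematics}, 25, 1994.

\bibitem[Colbert and Peet(2020)]{colbert}
B.~K. Colbert and M.~M. Peet. A convex parametrization of a new class of universal kernel functions. \emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1711.05477.

\bibitem[Conway(1987)]{conway}
J.~H. Conway. FRACTRAN: A simple universal programming language for arithmetic. In \emph{Open Problems in Communication and Computation}. Springer, 1987.

\bibitem[Davis(1973)]{davis}
M.~Davis. Hilbert's tenth problem is unsolvable. \emph{American Mathematical Monthly}, 80, 1973.

\bibitem[Denef and Lipshitz(1984)]{denef}
J.~Denef and L.~Lipshitz. Power series solutions of algebraic differential equations. \emph{Mathematische Annalen}, 267, 1984.

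\bibitem[Endrullis et~al.(2009)]{endrullis}
J.~Endrullis, C.~Grabmayer, and D.~Hendriks. Complexity of Fractran and productivity. In \emph{Automated Deduction (CADE-22)}, 2009.

\bibitem[John(1941)]{john}
F.~John. The Dirichlet problem for a hyperbolic equation. \emph{American Journal of Mathematics}, 63, 1941.

\bibitem[Kurtz and Simon(2007)]{kurtz}
S.~A. Kurtz and J.~Simon. The undecidability of the generalized Collatz problem. In \emph{Theory and Applications of Models of Computation}, 2007.

\bibitem[Micchelli et~al.(2006)]{micchelli}
C.~A. Micchelli, Y.~Xu, and H.~Zhang. Universal kernels. \emph{Journal of Machine Learning Research}, 7, 2006.

\bibitem[Sriperumbudur et~al.(2011)]{sriperumbudur}
B.~K. Sriperumbudur, K.~Fukumizu, and G.~R.~G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Steinwart(2001)]{steinwart}
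I.~Steinwart. On the influence of the kernel on the consistency of support vector machines. \emph{Journal of Machine Learning Research}, 2, 2001.

\bibitem[Talitckii et~al.(2024)]{talitckii}
A.~Talitckii, B.~Colbert, and M.~M. Peet. Efficient convex algorithms for universal kernel learning. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2304.07472.

\bibitem[Tarski(1951)]{tarski}
A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\end{thebibliography}

\end{document}
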